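# STABILITY OF TENSOR COMPLETION WITH ADVERSARIAL NOISE: TWO MODES VERSUS ONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how nuclear norm models for tensor completion amplify an arbitrary noise of Frobenius norm at most $\delta$. Let an $n\times\cdots\times n$ tensor of order $N\ge3$ have Tucker ranks at most $r$ and coherence $\mu$. Each entry is observed with a probability $p$ that exceeds $\mu r/n$ by logarithmic factors. For the minimum and maximum nuclear norm model with two fixed positive weights, we prove that with high probability every local minimizer has error $O(\sqrt r\,\delta/\sqrt p)$. This is the oracle error up to $\sqrt r$, with no dimension factor. The same bound holds for a sum of the nuclear norms of two or more modes. For a single mode, $p\le1/6$ and small $\delta$, we construct a noise for which the unique minimizer exceeds the oracle error by a factor of order at least $1/(p\sqrt n)$. For bounded $N,\mu,r$ this factor reaches $\sqrt n/\log^2n$. Finally, for any family of unfoldings and bounded $N,\mu,r$, we determine up to a logarithm how many entries are needed for a dimension-free bound on all feasible points whose objective value does not exceed that of the true tensor. For the tensor train and tensor ring nuclear norms this number is $n^{\lfloor N/2\rfloor+1}$.

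*Mathematics subject classification:* 90C25, 90C26, 15A69, 15A83.

*Key words:* Tensor completion, Adversarial noise, Minimum and maximum nuclear norm, Noise amplification.

## 1. Introduction

Color images, videos and many other data sets are tensors of order $N\ge3$, and often only a part of their entries is measured, with errors. Tensor completion with noise seeks an unknown low rank tensor $\mathcal A$ from the entries of a data tensor $\mathcal T$ on an index set $\Omega$, knowing only that $\mathcal A$ belongs to

$$\mathcal D=\{\mathcal X:\ \|P_\Omega(\mathcal X)-P_\Omega(\mathcal T)\|_F\le\delta\}.\tag{1.1}$$

Here $P_\Omega$ sets the entries outside $\Omega$ to zero. The noise may be chosen by an adversary who knows $\Omega$ and $\mathcal A$. The standard model [10, 16] is

$$\min_{\mathcal X\in\mathcal D}\ \sum_{k=1}^Nw_k\|\mathcal X_{(k)}\|_*,\tag{1.2}$$

where $\mathcal X_{(k)}$ is the mode-$k$ unfolding, $w_k\ge0$ and $\sum_kw_k=1$. To save singular value decompositions, Wang and Xue [22] proposed the nonconvex model

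$$\min_{\mathcal X\in\mathcal D}\ F(\mathcal X)=\alpha_1\min_{1\le k\le N}\|\mathcal X_{(k)}\|_*+\alpha_2\max_{1\le k\le N}\|\mathcal X_{(k)}\|_*,\tag{1.3}$$

where $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2=1$. They studied optimality conditions and an algorithm. They also raised the question of whether (1.3) captures the rank of a tensor well, but gave no recovery guarantee. Apart from ties, the model sees only two modes at each point. So one would like to know whether two modes are enough, and whether they are better than one.

For the discussion, let all dimensions equal $n$ and let the sampling rate be $p$. Without noise, Huang *et al.* [13] proved exact recovery for (1.2) under additional incoherence conditions. For Gaussian measurements, the lower bounds in [18, 19] show that combining the modes does not reduce the order of the sample size below that of the best single mode. These results suggest that little is gained over matrix completion, whose noiseless sample size is now known up to a constant [24].

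With noise, an error of order $\delta/\sqrt p$ is unavoidable, since $\mathcal A$ and a multiple of $\mathcal A$ at this distance can produce the same data. We call the ratio of the error to this oracle error the *amplification*. For matrices, Candès and Plan [5] bounded the amplification by $O(\sqrt n)$. Krahmer and Stöger [15] found feasible matrices, with nuclear norm at most that of the truth, whose amplification is of order $\sqrt{r/p}$. Their construction does not give minimizers. Better bounds are known for random noise, see [7] for matrices and [20] for tensors. Kelner *et al.* [14] obtained the factor $r^{3/2+o(1)}$ with a different matrix algorithm, for a noise fixed before sampling. To our knowledge, no dimension-free bound under adversarial noise was known for (1.2) or (1.3).

### 1.1. The Main Results

We show that the second mode removes the dimension factor. Let $\mathcal A$ have Tucker ranks at most $r$ and coherence $\mu$ (Definition 1.1), and let $M=n^N$. The first two results hold with high probability for a fixed $\mathcal A$.

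**(1) Two modes (Theorem 3.1).** Let $\alpha=\min\{\alpha_1,\alpha_2\}>0$ and $p\ge C(\mu r/n)\log M\log(r/\alpha)$. For every noise, every local minimizer of (1.3) satisfies

$$\|\mathcal X-\mathcal A\|_F\le\frac{C\sqrt r}{\alpha}\cdot\frac{\delta}{\sqrt p}.\tag{1.4}$$

The same holds for (1.2) if two weights are at least $\alpha$. No assumption is made on the singular values or on the size of $\delta$. The sampling rate is optimal for these models up to the logarithms.

**(2) One mode (Theorem 4.1).** Let $C(\mu r/n)\log^2M\le p\le1/6$. For every mode $k$ and every small $\delta$, there is a noise for which the unique minimizer of $\|\mathcal X_{(k)}\|_*$ on $\mathcal D$ satisfies

$$\|\mathcal X-\mathcal A\|_F\ge\frac{1}{60\,p\sqrt n}\cdot\frac{\delta}{\sqrt p}.\tag{1.5}$$

The same holds for (1.3) with $\alpha_1\alpha_2=0$, if the remaining minimum or maximum is attained by only one mode of $\mathcal A$. For bounded $N,\mu,r$ and the smallest allowed $p$, the amplification in (1.5) is of order $\sqrt n/\log^2n$. Thus on unfoldings the bound of [5] is attained by actual minimizers, up to logarithms.

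**(3) Other unfoldings (Section 5).** To each family of unfoldings we attach an integer $\kappa$, and we consider all feasible points whose weighted sum of nuclear norms does not exceed that of $\mathcal A$. For fixed $N,\mu,r$ and weights, a bounded amplification of these points requires order $n^{N-\kappa}$ entries for every sampling pattern. Order $n^{N-\kappa}\log n$ random entries suffice, for all incoherent tensors at once.

The reason for the difference between (1.4) and (1.5) is the following. The harmful perturbations for mode $k$ lie in one row of $\mathcal X_{(k)}$, and cancelling their observed entries costs little nuclear norm. In another mode this row is a whole matrix. Its observed part has large rank and is expensive to cancel. Lemma 3.3 makes this precise.

### 1.2. Notation

Tensors have size $I_1\times\cdots\times I_N$ with $N\ge3$ and $I_k\ge3$. We put $M=\prod_kI_k$ and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\circ$ the entrywise product, and $C$ a sufficiently large absolute constant. We write $\Omega\sim\mathrm{Ber}(p)$ if the entries are observed independently with probability $p$.

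For a subspace $U$, let $P_U$ be the orthogonal projection onto $U$, and put

$$Q_U=I-P_U,\qquad\nu(U)=\max_a\|P_Ue_a\|^2 .$$

The *polar factor* of a matrix with compact singular value decomposition $\sum_t\sigma_tu_tv_t^\top$ is $\sum_tu_tv_t^\top$.

For a nonempty proper subset $S$ of $[N]$, the unfolding $\mathcal X_{(S)}$ has its rows indexed by the modes in $S$, and $f_S(\mathcal X)=\|\mathcal X_{(S)}\|_*$. Let $U_S$, $V_S$ and $E_S$ be the column space, the row space and the polar factor of $\mathcal A_{(S)}$, and put

$$R_S(\mathcal H)=\|Q_{U_S}\mathcal H_{(S)}Q_{V_S}\|_*.$$

We write $k$ for $\{k\}$. The projection $\Pi_k$ applies $P_{U_k}$ in mode $k$. These projections commute, and $\Pi_J=\prod_{k\in J}\Pi_k$.

**Definition 1.1 (Incoherence).** *A nonzero tensor $\mathcal A$ is $(r,\nu)$-incoherent if $\dim U_k\le r$ and $\nu(U_k)\le\nu$ for all $k\in[N]$. If all $I_k=n$ and $\nu=\mu r/n$, we say that $\mathcal A$ has coherence $\mu$.*

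Taking the trace of $P_{U_k}$ gives $1\le\dim U_k\le\nu(U_k)I_k$.

**Definition 1.2 (Slices).** *For disjoint nonempty $J,J'\subset[N]$, a $(J,J')$-slice of a tensor is a matrix obtained by fixing all indices outside $J\cup J'$. Its rows are indexed by the modes in $J$ and its columns by the modes in $J'$.*

### 1.3. Organization

Section 2 reduces the optimality condition of (1.3) to an inequality for two distinct modes. Section 3 proves (1.4), and Section 4 proves (1.5). Section 5 treats general unfoldings and deterministic sampling. Section 6 contains concluding remarks.

## 2. Optimality Condition

In this section, we collect some inequalities for nuclear norms. We then show that a stationary point of (1.3) always uses two different modes, even if several nuclear norms are equal.

**Lemma 2.1.** *Let $J\subseteq S$ and $J'\subseteq S^c$ be nonempty, and let $H_b$ run over the $(J,J')$-slices of $\mathcal H$. Then*

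$$f_S(\mathcal A+\mathcal H)\ge f_S(\mathcal A)+\langle E_S,\mathcal H_{(S)}\rangle+R_S(\mathcal H),\tag{2.1}$$

$$\Big(\sum_b\|H_b\|_*^2\Big)^{1/2}\le f_S(\mathcal H),\tag{2.2}$$

$$f_S\big((I-\Pi_J)(I-\Pi_{J'})\mathcal H\big)\le R_S(\mathcal H).\tag{2.3}$$

*Proof.* By [23], $E_S+Q_{U_S}WQ_{V_S}$ is a subgradient of the nuclear norm at $\mathcal A_{(S)}$ whenever $\|W\|\le1$. This gives (2.1).

Inequality (2.2) is a block inequality as in [3], since the $H_b$ are the blocks of a partition of $\mathcal H_{(S)}$. Choose $W_b$ with $\|W_b\|=\|H_b\|_*$ and $\langle W_b,H_b\rangle=\|H_b\|_*^2$. The matrix $W$ with these blocks has $\|W\|^2\le\sum_b\|W_b\|^2$, and (2.2) follows by duality.

Finally, $\Pi_J$ acts on $\mathcal H_{(S)}$ from the left and fixes $U_S$, while $\Pi_{J'}$ acts from the right and fixes $V_S$. So the unfolding on the left of (2.3) is $Q_{U_S}\mathcal H_{(S)}Q_{V_S}$ multiplied on both sides by orthogonal projections. □

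We call $\mathcal X\in\mathcal D$ a *directional stationary point* of (1.3) if the directional derivative satisfies $F'(\mathcal X;\mathcal Y-\mathcal X)\ge0$ for all $\mathcal Y\in\mathcal D$. Since $\mathcal D$ is convex, every local minimizer is such a point.

**Definition 2.1.** *Let $0<\alpha\le1/2$ and $\mathcal B\in\mathcal D$. A point $\mathcal X\in\mathcal D$ is $\alpha$-admissible for $\mathcal B$ if there are weights $w_k\ge0$ with sum one, two of which are at least $\alpha$, such that $\sum_kw_kf_k(\mathcal X)\le\sum_kw_kf_k(\mathcal B)$.*

If two weights in (1.2) are at least $\alpha$, its minimizers are $\alpha$-admissible for every $\mathcal B\in\mathcal D$.

**Theorem 2.1.** *Let $\alpha=\min\{\alpha_1,\alpha_2\}>0$ and $\mathcal X,\mathcal B\in\mathcal D$. Then $\mathcal X$ is $\alpha$-admissible for $\mathcal B$, with exactly two nonzero weights, if one of the following conditions holds:*

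*(i) $\mathcal X$ is a directional stationary point of (1.3).*

*(ii) $F(\mathcal X)\le F(\mathcal B)$.*

*Proof.* (i) Let $\Lambda_1$ and $\Lambda_2$ be the sets of modes at which $f_k(\mathcal X)$ is smallest and largest. Put $d_k=f_k'(\mathcal X;\mathcal B-\mathcal X)$, and let $j$ maximize $d_k$ on $\Lambda_2$. If $j\in\Lambda_1$, then $\Lambda_1=[N]$. So there is always some $i\in\Lambda_1\setminus\{j\}$, and

$$0\le F'(\mathcal X;\mathcal B-\mathcal X)=\alpha_1\min_{k\in\Lambda_1}d_k+\alpha_2d_j\le\alpha_1d_i+\alpha_2d_j.$$

Convexity gives $d_k\le f_k(\mathcal B)-f_k(\mathcal X)$. We take $w_i=\alpha_1$ and $w_j=\alpha_2$.

(ii) Let $i$ minimize $f_k(\mathcal X)$ and let $j$ maximize $f_k(\mathcal B)$. If $i\ne j$, then

$$\alpha_1f_i(\mathcal X)+\alpha_2f_j(\mathcal X)\le F(\mathcal X)\le F(\mathcal B)\le\alpha_1f_i(\mathcal B)+\alpha_2f_j(\mathcal B).$$

If $i=j$, choose a minimizer $l\ne j$ of $f_k(\mathcal B)$. Since $f_l(\mathcal X)\ge f_j(\mathcal X)$ and $f_l(\mathcal B)\le f_j(\mathcal B)$, we have

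$$(1-\alpha)f_j(\mathcal X)+\alpha f_l(\mathcal X)\le F(\mathcal X)\le F(\mathcal B)\le(1-\alpha)f_j(\mathcal B)+\alpha f_l(\mathcal B).\qquad\square$$

**Remark 2.1.** Although (1.3) is nonconvex, it can be solved globally. One minimizes each of the $N$ convex functions $\alpha_1f_i+\alpha_2\max_kf_k$ on $\mathcal D$ and keeps the best result.

## 3. Stability Analysis for Two Modes

In this section, we prove (1.4). We first establish an inequality for one slice, then sum it over the slices of three pairs of modes, and finally combine it with a dual certificate. In the matrix lemmas, $U\subseteq\mathbb R^{m_1}$ and $V\subseteq\mathbb R^{m_2}$ are fixed nonzero subspaces, and $m_1m_2\le M$.

**Lemma 3.1 (Matrix Bernstein Inequality, [21, Theorem 1.6]).** *Let $X_t$ be finitely many independent centered random matrices with at most $M$ rows and at most $M$ columns. Suppose that $\|X_t\|$, $\|\sum_t\mathbb EX_tX_t^\top\|$ and $\|\sum_t\mathbb EX_t^\top X_t\|$ are all at most $\lambda$. Then, for $0<\eta\le1$,*

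$$\Pr\Big(\Big\|\sum_tX_t\Big\|>\eta\Big)\le2M\exp\big(-\eta^2/(3\lambda)\big).$$

**Lemma 3.2.** *Let $\nu(U),\nu(V)\le\nu$ and $\Omega\sim\mathrm{Ber}(p)$ with $p\ge C\nu\log M$. With probability at least $1-M^{-6}$, every $H\in\mathbb R^{m_1\times m_2}$ satisfies*

$$\|P_UHP_V\|_F\le\sqrt{2/p}\,\|P_\Omega H\|_F+7\|Q_UHQ_V\|_*+\tfrac16\|H\|_F.\tag{3.1}$$

*Proof.* We use two properties of $\Omega$. Let $D$ be the diagonal $0$–$1$ matrix that marks the observed entries of a row, and let $D'$ do the same for a column. Lemma 3.1 with $\lambda=\nu/p$ gives, for all rows and columns,

$$\|P_V(p^{-1}D-I)P_V\|\le\tfrac1{12},\qquad\|P_U(p^{-1}D'-I)P_U\|\le\tfrac1{12}.\tag{3.2}$$

Next, let $c(\Gamma,\Gamma')=|\Omega\cap(\Gamma\times\Gamma')|$ for sets $\Gamma$ of rows and $\Gamma'$ of columns. We have $\mathbb E\exp c(\Gamma,\Gamma')\le\exp(2p|\Gamma||\Gamma'|)$, and there are at most $M^{s+s'}$ pairs of sets of sizes $s,s'$. Markov's inequality and a union bound give, for all $\Gamma,\Gamma'$,

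$$c(\Gamma,\Gamma')\le2p|\Gamma||\Gamma'|+\frac p\nu\big(|\Gamma|+|\Gamma'|\big).\tag{3.3}$$

Both properties hold together with probability at least $1-M^{-6}$. The rest of the proof is deterministic.

Let $Z=P_UZP_V$ with $\|Z\|_F=1$. Each row and column of $Z$ has squared norm at most $\nu$. By (3.2), each row and column of $P_\Omega Z$ has squared norm at most $2p\nu$, and $\|P_\Omega Z\|_F^2\le2p$. We claim that

$$\|P_\Omega Z\|\le7p.\tag{3.4}$$

We separate small and large coordinates, in the spirit of [8]. For unit vectors $x,y$ put $m_{ab}=\max\{\nu,x_a^2,y_b^2\}$. By the Cauchy–Schwarz inequality,

$$|x^\top(P_\Omega Z)y|^2\le\sum_{(a,b)\in\Omega}m_{ab}Z_{ab}^2\ \cdot\sum_{(a,b)\in\Omega}\frac{x_a^2y_b^2}{m_{ab}}.$$

The first factor is at most $6p\nu$, because $m_{ab}\le\nu+x_a^2+y_b^2$. For the second factor we use the identity

$$\frac{x_a^2y_b^2}{m_{ab}}=\frac{\min\{x_a^2,\nu\}\min\{y_b^2,\nu\}}{\nu}+\big(\min\{x_a^2,y_b^2\}-\nu\big)_+.$$

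Put $\Gamma_t=\{a:x_a^2>t\}$ and $\Gamma'_t=\{b:y_b^2>t\}$. The second factor then equals

$$\frac1\nu\int_0^\nu\!\!\int_0^\nu c(\Gamma_s,\Gamma'_t)\,ds\,dt+\int_\nu^\infty c(\Gamma_t,\Gamma'_t)\,dt\le\frac{4p}\nu+\frac{4p}\nu.$$

This inequality follows from (3.3), from $\int_0^\infty|\Gamma_t|\,dt=\int_0^\infty|\Gamma'_t|\,dt=1$, and from $|\Gamma'_t|\le1/\nu$ for $t\ge\nu$. Hence $\|P_\Omega Z\|^2\le48p^2$, which proves (3.4).

Now choose $Z$ so that $\langle Z,H\rangle=\|P_UHP_V\|_F$, and put $Y=p^{-1}P_\Omega Z$. Then

$$\langle Z,H\rangle=\langle Y,P_\Omega H\rangle-\langle Y,Q_UHQ_V\rangle+\langle P_U(Z-Y),H\rangle+\langle(Z-Y)P_V,Q_UH\rangle.$$

Here $\|Y\|_F\le\sqrt{2/p}$ and $\|Y\|\le7$. By (3.2), both $P_U(Z-Y)$ and $(Z-Y)P_V$ have Frobenius norm at most $1/12$. This gives (3.1). □

**Lemma 3.3.** *Let $\mathcal A$ be $(r,\nu)$-incoherent and $\Omega\sim\mathrm{Ber}(p)$ with $p\ge C\nu\log M$. With probability at least $1-M^{-4}$, for all tensors $\mathcal H$ and all modes $i\ne j$,*

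$$\|\mathcal H\|_F\le9p^{-1/2}\|P_\Omega\mathcal H\|_F+32\big(R_i(\mathcal H)+R_j(\mathcal H)\big).\tag{3.5}$$

*Proof.* Apply Lemma 3.2, with the spaces $U_k$ and $U_{k'}$, to every $(k,k')$-slice for every $k\ne k'$. There are at most $N^2M\le M^2$ such slices. For fixed $k,k'$, take the Euclidean norm of (3.1) over the slices. Using (2.2) and (2.3) with $S=\{k\}$, we obtain

$$\|\Pi_k\Pi_{k'}\mathcal H\|_F\le\sqrt{2/p}\,\|P_\Omega\mathcal H\|_F+7R_k(\mathcal H)+\tfrac16\|\mathcal H\|_F.$$

By (2.3) we also have $\|(I-\Pi_k)(I-\Pi_{k'})\mathcal H\|_F\le R_k(\mathcal H)$.

Choose a third mode $l$. Split $\mathcal H$ into eight orthogonal parts by applying either $\Pi_k$ or $I-\Pi_k$ for each $k\in\{i,j,l\}$. In each part, two of the three projections are of the same kind. Therefore

$$\begin{aligned}\|\mathcal H\|_F&\le\sum_{(k,k')\in\{(i,j),(i,l),(j,l)\}}\Big(\|\Pi_k\Pi_{k'}\mathcal H\|_F+\|(I-\Pi_k)(I-\Pi_{k'})\mathcal H\|_F\Big)\\&\le3\sqrt{2/p}\,\|P_\Omega\mathcal H\|_F+16R_i(\mathcal H)+8R_j(\mathcal H)+\tfrac12\|\mathcal H\|_F,\end{aligned}$$

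which implies (3.5). □

The proof works because each of the three pairs contains $i$ or $j$. With mode $i$ alone, the pair $(j,l)$ is not controlled.

The next lemma is the golfing scheme of Gross [11] with the norms used by Chen [6]. We include the proof because we need a bound on $\|Y\|_F$. Let $L=\{Z:Q_UZQ_V=0\}$ be the tangent space, with projection $P_LZ=ZP_V+P_UZQ_V$.

**Lemma 3.4.** *Let $\nu(U),\nu(V)\le\nu$, and fix $E=P_UEP_V$ with $\|E\|\le1$. Let $\ell\ge1$ be an integer and $\Omega\sim\mathrm{Ber}(p)$ with $p\ge C\ell\nu\log M$. With probability at least $1-M^{-6}$, we have $\|P_L(p^{-1}P_\Omega-I)P_L\|\le1/8$, and there is a matrix $Y$ supported on $\Omega$ such that*

$$\|Y\|_F\le3p^{-1/2}\|E\|_F,\qquad\|E-P_LY\|_F\le8^{-\ell}\|E\|_F,\qquad\|Q_UYQ_V\|\le\tfrac14.$$

*Proof.* Let $|Z|_\nu$ be the largest of the numbers $|Z_{ab}|/\nu$, $\|Z^\top e_a\|/\sqrt\nu$ and $\|Ze_b\|/\sqrt\nu$. Then $|E|_\nu\le1$. We also have

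$$\|P_L(e_ae_b^\top)\|_F^2\le2\nu,\qquad\|e_c^\top P_L(e_ae_b^\top)\|^2\le\nu\mathbf 1_{a=c}+(P_U)_{ca}^2,\tag{3.6}$$

and the analogous bound for columns.

Fix $Z$ with $|Z|_\nu\le1$. Let $\Omega'\sim\mathrm{Ber}(q)$ and

$$W=(q^{-1}P_{\Omega'}-I)Z=\sum_{a,b}g_{ab}Z_{ab}e_ae_b^\top.$$

The $g_{ab}$ are independent and centered, with $|g_{ab}|\le1/q$ and $\mathbb Eg_{ab}^2\le1/q$. Lemma 3.1 applies with $\lambda=2\nu/q$ to each of the following sums:

- the operator $P_L(q^{-1}P_{\Omega'}-I)P_L$, by the first bound in (3.6);
- the matrix $W$, by the definition of $|Z|_\nu$;
- the entry $(P_LW)_{cd}/\nu$, whose variance is at most $q^{-1}\|P_L(e_ce_d^\top)\|_F^2$;
- the row $e_c^\top(P_LW)/\sqrt\nu$, whose variance is at most $(q\nu)^{-1}\sum_a\|Z^\top e_a\|^2\big(\nu\mathbf 1_{a=c}+(P_U)_{ca}^2\big)\le2\nu/q$, and likewise each column.

So if $q\ge\frac14C\nu\log M$, then with probability at least $1-M^{-8}$,

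$$\|P_L(q^{-1}P_{\Omega'}-I)P_L\|\le\tfrac18,\qquad\|W\|\le\tfrac18,\qquad|P_LW|_\nu\le\tfrac18.\tag{3.7}$$

The case $\Omega'=\Omega$ gives the first assertion.

Put $q_t=\frac p4(\ell^{-1}+t^{-2})$ for $1\le t\le\ell$. Since $\sum_tq_t\le p$, we can realize $\Omega$ so that it contains independent sets $\Omega_t\sim\mathrm{Ber}(q_t)$. Define

$$Z_0=E,\qquad Y_t=q_t^{-1}P_{\Omega_t}Z_{t-1},\qquad W_t=Y_t-Z_{t-1},\qquad Z_t=-P_LW_t,$$

and let $Y=\sum_tY_t$. Apply (3.7) at each step, conditionally on the earlier sets. There are $\ell\le1/\nu\le M$ steps. We obtain

$$|Z_t|_\nu\le8^{-t},\qquad\|W_t\|\le8^{-t},\qquad\|Z_t\|_F\le8^{-t}\|E\|_F.$$

Now $E-P_LY=Z_\ell$ and $Q_UYQ_V=\sum_tQ_UW_tQ_V$, which gives the last two bounds of the lemma. Finally,

$$\|Y\|_F\le\sum_t\Big(\frac9{8q_t}\Big)^{1/2}\|Z_{t-1}\|_F\le\Big(\frac9{2p}\Big)^{1/2}\|E\|_F\sum_{t\ge1}t\,8^{1-t}\le\frac{3\|E\|_F}{\sqrt p}.\qquad\square$$

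In the main theorem, the true tensor $\mathcal B$ only has to be close to a low rank tensor $\mathcal A$.

**Theorem 3.1.** *Let $\mathcal A$ be $(r,\nu)$-incoherent, let $0<\alpha\le1/2$, and let $\Omega\sim\mathrm{Ber}(p)$ with*

$$p\ge C\nu\log M\log(r/\alpha).$$

*With probability at least $1-M^{-3}$, the following holds for all $\mathcal T$, all $\delta\ge0$ and all $\mathcal B\in\mathcal D$. Every $\mathcal X$ that is $\alpha$-admissible for $\mathcal B$ satisfies*

$$\|\mathcal X-\mathcal B\|_F\le\frac C\alpha\Big(\sqrt{\frac rp}\,\delta+\max_kf_k(\mathcal B-\mathcal A)\Big).\tag{3.8}$$

*In particular, if $\alpha_1,\alpha_2\ge\alpha$, then (3.8) holds for every directional stationary point of (1.3) and for every $\mathcal X\in\mathcal D$ with $F(\mathcal X)\le F(\mathcal B)$. It also holds for every minimizer of (1.2) if two weights are at least $\alpha$.*

*Proof.* Let $\ell$ be the least integer with $8^\ell\ge86\sqrt r/\alpha$. Since $V_k\subseteq\bigotimes_{l\ne k}U_l$, we have $\nu(V_k)\le\nu$. With the stated probability, (3.5) holds and Lemma 3.4 gives a matrix $Y_k$ for each triple $U_k,V_k,E_k$. Let $L_k$ be the corresponding tangent space.

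Put $\mathcal H=\mathcal X-\mathcal B$, $\tau=\max_kf_k(\mathcal B-\mathcal A)$ and $\varepsilon=p^{-1/2}\|P_\Omega\mathcal H\|_F\le2\delta/\sqrt p$. For each $k$,

$$\begin{aligned}f_k(\mathcal X)-f_k(\mathcal B)&\ge f_k(\mathcal A+\mathcal H)-f_k(\mathcal A)-2\tau\\&\ge\langle E_k,\mathcal H_{(k)}\rangle+R_k(\mathcal H)-2\tau\\&\ge\tfrac34R_k(\mathcal H)-3\sqrt r\,\varepsilon-8^{-\ell}\sqrt r\,\|\mathcal H\|_F-2\tau.\end{aligned}$$

The first step is the triangle inequality and the second is (2.1). The third uses Lemma 3.4 and the decomposition

$$E_k=Y_k-Q_{U_k}Y_kQ_{V_k}+(E_k-P_{L_k}Y_k).$$

Sum these inequalities with the weights of Definition 2.1, where $w_i,w_j\ge\alpha$. This gives

$$\tfrac34\alpha\big(R_i(\mathcal H)+R_j(\mathcal H)\big)\le3\sqrt r\,\varepsilon+2\tau+8^{-\ell}\sqrt r\,\|\mathcal H\|_F.$$

Substituting into (3.5), we get

$$\|\mathcal H\|_F\le9\varepsilon+\frac{43}\alpha\big(3\sqrt r\,\varepsilon+2\tau\big)+\frac12\|\mathcal H\|_F,$$

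and (3.8) follows. The assertions on (1.3) follow from Theorem 2.1. □

For $\mathcal B=\mathcal A$ we obtain (1.4). If moreover $\delta=0$, then $\mathcal A$ is the only local minimizer of (1.3).

**Remark 3.1.** A rate of order $\nu$ is necessary for both models. Let $1/\nu$ be an integer, and let $\mathcal A$ have unit norm, be constant on a cube of side $1/\nu$ and vanish elsewhere. Then $f_k(\mathcal A)=1$ and $f_k(P_\Omega\mathcal A)^2\le\|P_\Omega\mathcal A\|_F^2/\nu$. By Markov's inequality, $P_\Omega\mathcal A$ has smaller nuclear norms than $\mathcal A$ in all modes with probability at least $1-p/\nu$.

**Remark 3.2.** The factor $\sqrt r$ is necessary for admissible points. Let $\mathcal T=\mathcal A=\sum_{t\le r}u_t^{\otimes N}$, where the $u_t$ are the normalized indicators of $r\ge2$ disjoint sets of size $n/r$. Let $\mathcal E$ have a single entry $1$, at an unobserved position where $\mathcal A$ vanishes. For $0<\theta<1$, the tensor $\mathcal X=(1-\theta)\mathcal A+\theta r\mathcal E$ has $f_k(\mathcal X)\le r=f_k(\mathcal A)$ for all $k$. By (3.2) it is feasible for $\delta=\theta\sqrt{2pr}$, and its error is at least $\sqrt{r/(2p)}\,\delta$.

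## 4. Instability Analysis for One Mode

In this section, we prove (1.5). As in [15], the error lies in the unobserved part of one row. The additional step is to add a small rank one component, adapted to the observed entries of that row, which makes the minimizer itself commit this error.

**Theorem 4.1.** *Let $\mathcal A$ be $(r,\nu)$-incoherent and $\Omega\sim\mathrm{Ber}(p)$ with $C\nu\log^2M\le p\le1/6$. With probability at least $1-M^{-3}$, there is $\delta_0=\delta_0(\mathcal A,\Omega)>0$ with the following property. For every mode $k$ and every $0<\delta\le\delta_0$, there is $\mathcal T$ such that $\mathcal A\in\mathcal D$ and the following statements hold:*

*(i) $f_k$ has a unique minimizer $\mathcal X$ on $\mathcal D$, and*

$$\|\mathcal X-\mathcal A\|_F\ge\frac{\sqrt{\nu(U_k)}}{60\,p}\cdot\frac\delta{\sqrt p}\ge\frac1{60\,p\sqrt{I_k}}\cdot\frac\delta{\sqrt p}.$$

*(ii) If $k$ is the only mode that maximizes $f_l(\mathcal A)$, then $\mathcal X$ is the unique global minimizer of (1.3) with $\alpha_1=0$. If $k$ is the only mode that minimizes $f_l(\mathcal A)$, the same holds with $\alpha_2=0$.*

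*Proof.* Fix $k$. Write $A,U,V,E$ for $\mathcal A_{(k)},U_k,V_k,E_k$, and let $\rho=\operatorname{rank}A$. Number the rows so that $\|P_Ue_1\|^2=\nu(U)=:\beta^2$. Since $N\ge3$, we have $\nu(V)\le\nu^2$. Both $\nu$ and $\nu/p$ are small because $C$ is large. A prime on a matrix denotes deletion of its first row.

Let $D$ mark the observed entries of the first row. As in (3.2), with probability at least $1-M^{-6}$ the operator $P_VD$ on $V$ has its eigenvalues in $[p/2,3p/2]$. Its inverse $K$ has eigenvalues in $[2/(3p),2/p]$. As $p\le1/6$, those of $K-I$ lie in $[1/(2p),2/p]$.

*Step 1. An enlarged polar factor.* Put

$$v=E^\top e_1,\qquad s=\|DKv-v\|,\qquad z=(DKv-v)/s.$$

Then $\|v\|=\beta$. Since $P_VDKv=v$, we have $z\perp V$ and

$$s^2=\langle v,(K-I)v\rangle\in\Big[\frac{\beta^2}{2p},\frac{2\beta^2}p\Big],\qquad\|z\|_\infty\le\frac{\nu(\|Kv\|+\|v\|)}s\le\frac{3\sqrt2\,\nu}{\sqrt p}\le\sqrt\nu.$$

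An extreme point of $[-1,1]^{I_k}\cap(U+\mathbb Re_1)^\perp$ has at least $I_k-\rho-1\ge1/(2\nu)$ coordinates of modulus one. Normalizing it gives a unit vector $h\perp U+\mathbb Re_1$ with $\|h\|_\infty\le\sqrt{2\nu}$. Put

$$u=\frac s{1-\beta^2}Q_Ue_1+\Big(1-\frac{s^2}{1-\beta^2}\Big)^{1/2}h,\qquad\widetilde E=E+uz^\top.$$

Then $u$ is a unit vector orthogonal to $U$, with $u_1=s$ and $|u_a|\le2\sqrt\nu$ for $a\ne1$. Thus $\widetilde E$ is a partial isometry of rank $\rho+1$. Its first row is $(DKv)^\top$, which is supported on $\Omega$ and has squared norm $\beta^2+s^2\le1/2$.

It follows that $\widetilde E'$ has the same row space $\widetilde V=V+\mathbb Rz$, and that its nonzero singular values lie in $[2^{-1/2},1]$. Hence $\nu(\widetilde V)\le2\nu$, and the column space $\widetilde U$ of $\widetilde E'$ satisfies $\nu(\widetilde U)\le2(\nu+4\nu)=10\nu$.

*Step 2. A certificate.* So far only $D$ has been used. Conditionally on $D$, apply Lemma 3.4 to $\widetilde E'$ and the remaining rows, with $\ell=\lceil\log M\rceil$. This gives a tangent space $L$ and a matrix $Y^\circ$. The two random events used so far hold for all modes with probability at least $1-M^{-3}$.

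Let $Y$ have the same first row as $\widetilde E$, and put

$$Y'=Y^\circ+P_\Omega(P_LP_\Omega P_L)^{-1}(\widetilde E'-P_LY^\circ),\tag{4.1}$$

where the inverse is taken on $L$. The last term has Frobenius norm at most $8^{-\ell}\sqrt{2(\rho+1)/p}\le1/4$, and $P_LY'=\widetilde E'$. So $Y$ is supported on $\Omega$, and

$$Y=\widetilde E+W,\quad\widetilde E^\top W=0,\quad W\widetilde E^\top=0,\quad\|W\|\le\tfrac12,\quad\|Y\|_F\le6\sqrt{\rho/p}.\tag{4.2}$$

*Step 3. A curve of certified matrices.* For small $\theta\ge0$, the matrix

$$A_\theta=A-\theta e_1\big((K-I)v\big)^\top-2\theta\rho^{-1/2}E$$

has rank $\rho$ and row space $V$. Its polar factor and its column space $U_\theta$ are continuous in $\theta$. Repeat the definitions of Step 1 and formula (4.1) for $A_\theta$. In doing so, keep $K$ and $Y^\circ$, and replace $h$ by its normalized projection onto $(U_\theta+\mathbb Re_1)^\perp$.

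We obtain $u_\theta,z_\theta,\widetilde E_\theta,L_\theta$ and $Y_\theta=\widetilde E_\theta+W_\theta$, all continuous in $\theta$. The matrix $Y_\theta$ is supported on $\Omega$, and the two orthogonality relations in (4.2) still hold. For small $\theta$, continuity gives $\|W_\theta\|<1$ and shows that $P_\Omega$ is injective on $L_\theta$. Put

$$X_\theta=A_\theta+\theta u_\theta z_\theta^\top.$$

Then $\|Y_\theta\|=1$ and $\langle Y_\theta,X_\theta\rangle=\|X_\theta\|_*$. Moreover $X_\theta=A+\theta H+o(\theta)$, where

$$H=uz^\top-e_1\big((K-I)v\big)^\top-2\rho^{-1/2}E.$$

We claim that

$$\|H\|_F^2\ge\frac{\beta^2}{3p^2},\qquad\|P_\Omega H\|_F^2\le8p,\qquad\langle Y,H\rangle\le-\sqrt\rho.\tag{4.3}$$

Indeed, $H^\top e_1=-(I-D)Kv-2\rho^{-1/2}v$. Here $\langle(I-D)Kv,v\rangle=s^2\ge0$ and

$$\|(I-D)Kv\|^2=\langle v,K(K-I)v\rangle\ge\beta^2/(3p^2),$$

which gives the first bound. The observed part of the first row is $-2\rho^{-1/2}(Dv)^\top$, and $H'=(uz^\top-2\rho^{-1/2}E)'$ lies in $L$. Hence

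$$\|P_\Omega H\|_F^2\le\tfrac32p\big(4\beta^2/\rho+\|H'\|_F^2\big)\le\tfrac32p\,(1+4)\le8p.$$

Finally, the rows of $H$ lie in $\widetilde V$, so $\langle Y,H\rangle=\langle\widetilde E,H\rangle=1-s^2-2\sqrt\rho\le-\sqrt\rho$.

*Step 4. The noise.* Given a small $\delta>0$, put

$$\theta=\frac\delta{30\sqrt p},\qquad\mathcal T_{(k)}=X_\theta+\delta\frac{Y_\theta}{\|Y_\theta\|_F}.$$

By (4.2) and (4.3),

$$\begin{aligned}\|P_\Omega(\mathcal T-\mathcal A)\|_F^2&=\delta^2+2\delta\frac{\langle Y_\theta,X_\theta-A\rangle}{\|Y_\theta\|_F}+\|P_\Omega(X_\theta-A)\|_F^2\\&\le\delta^2-10p\theta^2+8p\theta^2+o(\theta^2).\end{aligned}$$

So $\mathcal A\in\mathcal D$ for small $\delta$. The matrix $X_\theta$ is also feasible, and every feasible $X$ satisfies

$$\|X\|_*\ge\langle Y_\theta,X\rangle\ge\langle Y_\theta,\mathcal T_{(k)}\rangle-\delta\|Y_\theta\|_F=\|X_\theta\|_*.$$

Thus $X_\theta$ is a minimizer.

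Suppose that both inequalities are equalities for some $X$. The second equality forces $P_\Omega X=P_\Omega X_\theta$. Since $\|W_\theta\|<1$, the first forces the row and column spaces of $X$ to lie in those of $\widetilde E_\theta$. Then $(X-X_\theta)'$ lies in $L_\theta$ and vanishes on $\Omega$, so it is zero. The first row of $\widetilde E_\theta$ has norm less than one, so $e_1$ is not in its column space. Hence $X=X_\theta$.

By (4.3), $\|X_\theta-A\|_F\ge\theta\beta/(2p)$ for small $\theta$. This proves (i), with $\mathcal X_{(k)}=X_\theta$.

*Step 5. Proof of (ii).* If $k$ is the only maximizing mode of $\mathcal A$, then $\max_lf_l(\mathcal X)=f_k(\mathcal X)$ for small $\delta$. Since $\max_lf_l\ge f_k$ everywhere, the assertion follows from (i).

Suppose that $k$ is the only minimizing mode, and let $l\ne k$. The certificate (4.2) for mode $l$ shows that $f_l\ge f_l(\mathcal A)-12\sqrt{r/p}\,\delta$ on $\mathcal D$. For small $\delta$ this exceeds $f_k(\mathcal A)\ge f_k(\mathcal X)$, and the assertion again follows from (i). □

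**Remark 4.1.** Both hypotheses in (ii) can hold for one tensor. Take orthonormal vectors $x_1,\dots,x_4$ with entries $\pm n^{-1/2}$, and let

$$\mathcal A=\sum_{t=1}^3x_t\otimes x_t\otimes x_1+x_4\otimes x_1\otimes x_2.$$

Its three nuclear norms are $4$, $2+\sqrt2$ and $1+\sqrt3$. Let $p=C\log^2n/n$. With high probability, the worst amplification of (1.3) is $O(1)$ for $\alpha_1=\alpha_2=1/2$, and it is at least of order $\sqrt n/\log^2n$ if either weight is zero.

## 5. General Unfoldings and Deterministic Sampling

In this section, we determine when a general sum of nuclear norms is stable. All dimensions equal $n$. Let $\mathfrak S$ be a nonempty family of nonempty proper subsets of $[N]$, and put

$$\Phi=\sum_{S\in\mathfrak S}w_Sf_S,\qquad w_S\ge\alpha>0,\qquad\sum_{S\in\mathfrak S}w_S=1.$$

Call two modes equivalent if no $S\in\mathfrak S$ contains exactly one of them, and call the equivalence classes *atoms*. Define

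$$\kappa=\min_{B\text{ atom}}\ \max_{S\in\mathfrak S}\ \min\{|S\setminus B|,\ |S^c\setminus B|\}.\tag{5.1}$$

A single unfolding has $\kappa=0$, and two or more mode unfoldings have $\kappa=1$. Every family has $\kappa\le\lfloor(N-1)/2\rfloor$. Equality holds for the tensor train family of all sets $\{1,\dots,k\}$ with $k<N$ [2], and for the tensor ring family of all cyclic intervals of length $\lfloor N/2\rfloor$ [25]. In both cases the atoms are single modes, and some $S$ splits the other $N-1$ modes as evenly as possible.

**Definition 5.1.** *Let $\kappa\ge1$. A set $\Omega$ is a $(\kappa,\gamma)$-expander of rate $p$ if every $(J,J')$-slice with $|J|=|J'|=\kappa$ of the tensor $p^{-1}\mathbf 1_\Omega-\mathbf 1$ has spectral norm at most $\gamma n^\kappa$. Here $\mathbf 1$ is the all-ones tensor.*

The estimates in the next proof are standard in matrix completion on expanders, see [4].

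**Lemma 5.1.** *Let $\Omega$ be a set of matrix positions, $G=p^{-1}\mathbf 1_\Omega-\mathbf 1$ and $\nu(U),\nu(V)\le\nu$. If $\eta=\nu\|G\|\le1$, then every matrix $H$ satisfies*

$$\|P_UHP_V\|_F\le\sqrt{2/p}\,\|P_\Omega H\|_F+\eta\|H\|_*.$$

*Proof.* Choose $Z=P_UZP_V$ with $\|Z\|_F=1$ and $\langle Z,H\rangle=\|P_UHP_V\|_F$. Let $Z=\sum_t\sigma_tu_tv_t^\top$ be its singular value decomposition. For every unit vector $x$ we have $\sum_t\|x\circ u_t\|^2\le\nu$, and the same holds for the $v_t$. By the Cauchy–Schwarz inequality, for unit vectors $x,y$,

$$|x^\top(G\circ Z)y|\le\|G\|\sum_t\sigma_t\|x\circ u_t\|\|y\circ v_t\|\le\eta,$$

$$|\langle G,Z\circ Z\rangle|\le\|G\|\sum_{t,t'}\sigma_t\|u_t\circ u_{t'}\|\cdot\sigma_{t'}\|v_t\circ v_{t'}\|\le\eta.$$

Thus $\|G\circ Z\|\le\eta$ and $\|P_\Omega Z\|_F^2\le2p$. The lemma follows from

$$\langle Z,H\rangle=p^{-1}\langle P_\Omega Z,P_\Omega H\rangle-\langle G\circ Z,H\rangle.\qquad\square$$

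**Theorem 5.1.** *Let $\kappa\ge1$ be given by (5.1), and let $\Omega$ be a $(\kappa,\gamma)$-expander of rate $p$. Let $\mathcal A\in\mathcal D$ be any $(r,\mu r/n)$-incoherent tensor with $\operatorname{rank}\mathcal A_{(S)}\le s$ for all $S\in\mathfrak S$. If*

$$8\sqrt N\,s\,(\mu r)^\kappa\gamma\le\alpha,\tag{5.2}$$

*then every $\mathcal X\in\mathcal D$ with $\Phi(\mathcal X)\le\Phi(\mathcal A)$ satisfies*

$$\|\mathcal X-\mathcal A\|_F\le\frac{12\sqrt{Ns}}\alpha\cdot\frac\delta{\sqrt p}.\tag{5.3}$$

*Proof.* Put $\mathcal H=\mathcal X-\mathcal A$ and $h=\max_B\|\Pi_{B^c}\mathcal H\|_F$, where $B$ runs over the atoms. The tensor with unfolding $E_S$ is fixed by $\Pi_{[N]}$ and has Frobenius norm at most $\sqrt s$. So (2.1) gives

$$\alpha\sum_{S\in\mathfrak S}R_S(\mathcal H)\le\sqrt s\,h.$$

Split $\mathcal H$ into the orthogonal parts $\Pi_{\Lambda^c}\prod_{k\in\Lambda}(I-\Pi_k)\mathcal H$, where $\Lambda\subseteq[N]$. If $\Lambda$ lies in an atom $B$, its part occurs in $\Pi_{B^c}\mathcal H$. Otherwise $\Lambda$ meets both $S$ and $S^c$ for some $S\in\mathfrak S$, and its part occurs in $(I-\Pi_S)(I-\Pi_{S^c})\mathcal H$. By (2.3),

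$$\|\mathcal H\|_F\le\sqrt N\,h+\sum_{S\in\mathfrak S}R_S(\mathcal H)\le\frac{2\sqrt{Ns}}\alpha h.\tag{5.4}$$

The matrix $\mathcal H_{(S)}-Q_{U_S}\mathcal H_{(S)}Q_{V_S}$ has rank at most $2s$. Hence, for every $S\in\mathfrak S$,

$$f_S(\mathcal H)\le R_S(\mathcal H)+\sqrt{2s}\,\|\mathcal H\|_F\le\frac{4\sqrt N\,s}\alpha h.$$

Let the atom $B$ attain $h$. By (5.1), there are $S\in\mathfrak S$ and sets $J\subseteq S\setminus B$, $J'\subseteq S^c\setminus B$ of size $\kappa$. Apply Lemma 5.1 to all $(J,J')$-slices, with the spaces $\bigotimes_{k\in J}U_k$ and $\bigotimes_{k\in J'}U_k$ and with $\nu=(\mu r/n)^\kappa$. Using (2.2) and then (5.2), we get

$$h\le\|\Pi_J\Pi_{J'}\mathcal H\|_F\le\sqrt{2/p}\,\|P_\Omega\mathcal H\|_F+\gamma(\mu r)^\kappa f_S(\mathcal H)\le2\sqrt{2/p}\,\delta+\frac h2.$$

So $h\le4\sqrt{2/p}\,\delta$, and (5.3) follows from (5.4). □

The converse extends the construction of [15] from a row to an atom.

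**Theorem 5.2.** *Let $\Omega$ be any set of $pn^N$ positions with $0<p\le n^{-\kappa}$, and let $\mathcal T=\mathcal A$ be a constant tensor of unit norm. There are $\delta>0$ and $\mathcal X\in\mathcal D$ such that $f_S(\mathcal X)<f_S(\mathcal A)$ for all $S\in\mathfrak S$ and*

$$\|\mathcal X-\mathcal A\|_F\ge\Big(\frac{1-p}{pn^\kappa}\Big)^{1/2}\frac\delta{\sqrt p}.$$

*Proof.* Let $B$ attain the minimum in (5.1). By averaging, we can fix the indices in $B$ so that at most a fraction $p$ of the resulting positions is observed. Let $\mathcal A_1$ agree with $\mathcal A$ at these positions and vanish elsewhere. Put $t=\|\mathcal A_1\|_F$, $\theta=t\sqrt{pn^\kappa}\le1$ and

$$\mathcal X=(1-\theta)(\mathcal A-\mathcal A_1+P_\Omega\mathcal A_1).$$

Let $S\in\mathfrak S$. Since $B$ lies in $S$ or in $S^c$, the matrix $(\mathcal A-\mathcal A_1)_{(S)}$ has rank one, and its norm is at most one. The matrix $(P_\Omega\mathcal A_1)_{(S)}$ has rank at most $n^\kappa$ and Frobenius norm at most $t\sqrt p$. Therefore

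$$f_S(\mathcal X)\le(1-\theta)(1+\theta)<1=f_S(\mathcal A).$$

Since $P_\Omega\mathcal X=(1-\theta)P_\Omega\mathcal A$, the point $\mathcal X$ is feasible for $\delta=\theta\sqrt p$. It vanishes at the unobserved positions in the support of $\mathcal A_1$, so $\|\mathcal X-\mathcal A\|_F\ge t\sqrt{1-p}$. This is the stated bound. □

**Corollary 5.1.** *Fix $N,\mu,r,\alpha$ and a family with $\kappa\ge1$. Consider the points $\mathcal X\in\mathcal D$ with $\Phi(\mathcal X)\le\Phi(\mathcal A)$.*

*(i) There is $C'=C'(N,\mu,r,\alpha)$ with the following property. If $\Omega\sim\mathrm{Ber}(p)$ and $p\ge C'n^{-\kappa}\log n$, then with probability at least $1-M^{-3}$ the bound (5.3) holds with $s=r^{\lfloor N/2\rfloor}$, simultaneously for all $\mathcal T$, all $\delta$ and all $(r,\mu r/n)$-incoherent $\mathcal A\in\mathcal D$.*

*(ii) If a nonempty set $\Omega$ gives amplification at most $a$ for the constant tensor at all noise levels, then $|\Omega|\ge n^{N-\kappa}/(1+a^2)$.*

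*Proof.* (i) Choose $\gamma$ with equality in (5.2). Lemma 3.1 applies with $\lambda=1/(pn^\kappa)$ to $n^{-\kappa}G$ for each of the at most $M^2$ slices $G$ in Definition 5.1. So $\Omega$ is a $(\kappa,\gamma)$-expander with the stated probability, and Theorem 5.1 applies.

(ii) Put $p=|\Omega|/n^N$. We may assume $p\le n^{-\kappa}$. Theorem 5.2 gives $1\le p+a^2pn^\kappa\le(1+a^2)pn^\kappa$. □

For $\kappa=0$, part (ii) holds with the same proof, and full sampling is trivially stable. For the tensor train and tensor ring families, $n^{N-\kappa}=n^{\lfloor N/2\rfloor+1}$, and no family has a smaller exponent.

For the model (1.3), the logarithm can be removed by an explicit pattern, a Cayley hypergraph as in [9]. Let $\mathbb G$ be a group of order $n$, and let $\Sigma\subset\mathbb G$ be a symmetric set of size $d$. Suppose that all eigenvalues of its Cayley graph, except one eigenvalue $d$, have modulus at most $2\sqrt{d-1}$. For every prime $d-1\equiv1\pmod4$, such pairs are constructed in [17] for infinitely many $n$. Index every mode by $\mathbb G$.

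**Corollary 5.2.** *Let $\alpha=\min\{\alpha_1,\alpha_2\}>0$ and $d\ge256N\mu^2r^4/\alpha^2$, and let*

$$\Omega=\{(x_1,\dots,x_N)\in\mathbb G^N:\ x_1x_2\cdots x_N\in\Sigma\},$$

*so that $|\Omega|=dn^{N-1}$. For every $(r,\mu r/n)$-incoherent $\mathcal A\in\mathcal D$, every directional stationary point of (1.3) satisfies (5.3) with $s=r$ and $p=d/n$.*

*Proof.* If all indices except two are fixed, the defining condition reads $axbyc\in\Sigma$ with fixed $a,b,c$. After the substitutions $g=(axb)^{-1}$ and $g'=yc$, the slice of $\mathbf 1_\Omega$ is the adjacency matrix of the Cayley graph. So $\Omega$ is a $(1,2/\sqrt d)$-expander of rate $d/n$. By Theorem 2.1, we can apply Theorem 5.1 to a family of two modes, for which $\kappa=1$. □

Sparser hypergraph expanders were used in [12], with a different regularizer. They give approximate recovery, whereas (5.3) gives exact recovery when $\delta=0$.

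## 6. Concluding Remarks

The minimum and maximum model recovers incoherent tensors of low Tucker rank at a sampling rate that is optimal for this model up to logarithms. With two positive weights, its local minimizers amplify an arbitrary noise by a factor independent of the dimensions. With one mode, near the same rate and for bounded order, rank and coherence, the minimizer can amplify a small noise by almost $\sqrt n$. So combining modes gives a polynomial gain in stability.

Our results have three limitations. First, the factor $\sqrt r$ and the exponent $N-\kappa$ are proved sharp for feasible points with no larger objective value, and we do not know whether minimizers alone satisfy better bounds. Second, our lower bounds on the sample size concern nuclear norms of unfoldings, and other methods can use fewer entries [1]. Third, we have analyzed the solutions of the models, and we make no claim about the convergence of the algorithm in [22].
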